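\documentclass[reqno,12pt]{amsart}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[norelsize,ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KK}{\mathsf{K}}
\newcommand{\ab}{\mathrm{ab}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}

\begin{document}

\title{Stable phase retrieval from masked signals on nonabelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Masked Fourier measurements are invariant under a cyclic group, and the polarization method uses logarithmically many masks because sparse Cayley graphs of that group do not expand.
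It is natural to ask how many masks are needed when the group is not abelian.
In this paper, we bound the number of masks needed to recover every signal with condition number at most $3$.
It is at most a constant times the exponential growth rate of the group's irreducible representations, and at least a constant times the growth rate of the abelianizations of its subgroups.
We prove that these bounds match for every finite solvable group.
For nonabelian finite simple groups and symmetric groups, an absolute constant number of masks suffices, and for a compact connected Lie group, finitely many suffice precisely when the group is semisimple.
On finite groups, our masks admit an efficient reconstruction algorithm that amplifies noise by at most an absolute constant.
\end{abstract}

\maketitle

\section{Introduction}

A signal in $\C^M$ is not determined by the magnitudes of its Fourier coefficients.
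One remedy, put forward by Cand\`es, Eldar, Strohmer and Voroninski~\cite{CESV}, is to record these magnitudes several times through different masks.
Bandeira, Chen and Mixon~\cite{BCM} adapted the polarization method of~\cite{ABFM} to this setting and recovered every signal from $\mathcal{O}(\log M)$ masks, leaving a proof of stability open.
Their method passes relative phases along a Cayley graph of $\Z_M$, and they showed that such a graph needs $\Omega(\log M)$ generators in order to have a constant spectral gap.
The same count has since been reached for PhaseLift and a signal fixed in advance: following~\cite{CLS,GKK}, Huang and Li~\cite{HL} obtained exact recovery from $\mathcal{O}(\log M)$ random masks, and Cai, Jin, Wu and Xia~\cite{CJWX} obtained stability up to a factor of $\log^2M$.

The obstruction found in~\cite{BCM} is a feature of abelian groups, since many other groups have expanding Cayley graphs of bounded degree.
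This suggests a question: Is the logarithm the price of translation invariance, or only of commutativity?
More precisely, how many masks does stable phase retrieval require over a given group?
Previous work on groups concerns injectivity for irreducible representations~\cite{BFO,FO} and signal-dependent stability for convolutions on abelian groups~\cite{FG}.
We are not aware of any that addresses this question.

Let $G$ be a nontrivial finite group, or more generally a compact metrizable group, equipped with its Haar probability measure.
Let $\widehat G$ be a complete set of inequivalent irreducible unitary representations, and let $d_\rho$ denote the degree of $\rho$.
Every $x\in L^2(G)$ has a Fourier expansion
\begin{equation*}
x(g)=\sum_{\rho\in\widehat G}\sqrt{d_\rho}\,\Tr[X_\rho\,\rho(g)],
\qquad
\|x\|^2=\sum_{\rho\in\widehat G}\|X_\rho\|_F^2.
\end{equation*}
A \textit{mask} is a bounded operator on $L^2(G)$ that multiplies each $X_\rho$ on the left by a $d_\rho\times d_\rho$ matrix.
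Equivalently, it commutes with the translations $x\mapsto x(h\,\cdot)$, and so on a finite group it is a convolution.
When $G=\Z_M$, the numbers $X_\rho$ are the entries of the object, $x$ is its Fourier transform, and we recover the usual masks.

We view an ensemble $D=\{D_k\}_{k=1}^K$ of masks, with matrices $D_{k,\rho}$, as an operator from $L^2(G)$ to $L^2(G;\C^K)$.
We write $\|\cdot\|_2$ for Euclidean norms and $\|\cdot\|$ for $L^2$ norms and operator norms.
The measurements are $\mathcal{A}(x):=\{|D_kx|\}_{k=1}^K$, and the \textit{condition number} of $D\neq0$ is the least $\kappa$ such that
\begin{equation*}
\frac{\|D\|}{\kappa}\dist(x,y)\leq\|\mathcal{A}(x)-\mathcal{A}(y)\|\leq\|D\|\dist(x,y)
\qquad\forall x,y\in L^2(G),
\end{equation*}
where $\dist(x,y):=\min_{|c|=1}\|x-cy\|$.
Let $\KK(G)$ denote the least number of masks with $\kappa\leq3$.
Our proofs allow $3$ to be replaced by any constant larger than $\sqrt{4/(4-\pi)}\approx2.159$, a value that no complex measurement matrix can beat~\cite{XXX}.

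Our answer involves two invariants.
Let $R_d(G)$ count the $\rho\in\widehat G$ with $d_\rho\leq d$, let $|H^\ab|$ count the one-dimensional characters of an open subgroup $H$, and put
\begin{equation*}
a(G):=1+\sup_{H}\frac{\log|H^\ab|}{[G:H]},
\qquad
r(G):=1+\sup_{d\geq1}\frac{\log R_d(G)}{d}.
\end{equation*}
We will show that
\begin{equation}
\label{eq.main}
\tfrac13\,a(G)\leq\KK(G)\leq C\,r(G)
\end{equation}
for every $G$, and that $r(G)\leq C\,a(G)$ for every finite solvable $G$.
Here and throughout, $C$ is an absolute constant that may change from line to line.
This determines $\KK(G)$ up to an absolute constant factor for all finite solvable groups.
It does the same for nonabelian finite simple groups, where the answer is $\Theta(1)$.
For $\Z_M$, the answer is $\Theta(\log M)$.
Both invariants come from the theory of expanders: Lubotzky and Weiss~\cite{LW} showed that $a(G)$ is bounded along expanding families, and Meshulam and Wigderson~\cite{MW} used exponential representation growth to build expanders from a few random orbits.
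Even so, we will see that stable phase retrieval does not require expansion.

In the next section, we use polarization to reduce the upper bound to finding masks whose total output is nearly constant across $G$.
Section~3 shows that random masks have this property and completes the proof of~\eqref{eq.main}.
Section~4 compares the two invariants for solvable groups, Section~5 works out examples, and Section~6 records what remains open.

\section{How to polarize without a graph}

In~\cite{BCM}, auxiliary masks interfere the outputs at different points of the group.
Our auxiliary masks will only interfere outputs at the same point.
They reveal each vector $Dx(g)\in\C^K$ up to its own phase factor, and the following property will force these phase factors to agree:

\begin{definition}
An ensemble $D$ is $\varepsilon$-flat if
\begin{equation*}
\int_G\big(\|Dx(g)\|_2-\|x\|\big)^2\,dg\leq\varepsilon^2\|x\|^2
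\qquad\forall x\in L^2(G).
\end{equation*}
\end{definition}

Note that flatness implies $(1-\varepsilon)\|x\|\leq\|Dx\|\leq(1+\varepsilon)\|x\|$.
The polarization identity of~\cite{ABFM} upgrades it from single signals to planes:

\begin{lemma}
\label{lemma.planes}
Suppose $D$ is $\varepsilon$-flat with $\varepsilon\leq1$.
For a two-dimensional subspace $\Pi\subseteq L^2(G)$, let $\lambda_\Pi(g)$ be the minimum of $\|Dy(g)\|_2^2$ over unit vectors $y\in\Pi$.
Then $\int_G\lambda_\Pi\geq1-12\varepsilon$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, every $y$ satisfies
\begin{equation}
\label{eq.l1}
\int_G\big|\|Dy(g)\|_2^2-\|y\|^2\big|\,dg\leq\varepsilon(2+\varepsilon)\|y\|^2\leq3\varepsilon\|y\|^2.
\end{equation}
Let $y_1,y_2$ be an orthonormal basis of $\Pi$, and let $\Gamma(g)$ be the Gram matrix of $Dy_1(g)$ and $Dy_2(g)$.
Then $\lambda_\Pi=\lambda_{\min}(\Gamma)\geq1-|\Gamma_{11}-1|-|\Gamma_{22}-1|-|\Gamma_{12}|$.
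With $\omega=e^{2\pi i/3}$, we have
\begin{equation*}
|\Gamma_{12}(g)|=\bigg|\frac13\sum_{j=0}^2\omega^j\Big(\|D(y_1+\omega^jy_2)(g)\|_2^2-2\Big)\bigg|.
\end{equation*}
By~\eqref{eq.l1}, the three error terms have integrals at most $3\varepsilon$, $3\varepsilon$ and $6\varepsilon$.
\end{proof}

To read off $Dx(g)$ up to phase, we measure it with a small unstructured matrix:

\begin{lemma}
\label{lemma.inner}
For each $K$, there is a matrix $\Phi\in\C^{L\times K}$ with $L\leq CK$ and $\|\Phi\|=1$ such that
\begin{itemize}
\item[(i)] $\big\||\Phi z|-|\Phi z'|\big\|_2\geq\frac25\dist(z,z')$ for all $z,z'\in\C^K$, and
\item[(ii)] for all $z\in\C^K$ and $\eta\in\mathbb{R}^L$, a semidefinite program takes $|\Phi z|+\eta$ and produces $\hat z$ with $\dist(\hat z,z)\leq C\|\eta\|_2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Phi_0$ be a standard complex Gaussian matrix with $L/K$ a sufficiently large constant.
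With positive probability, three events hold together.
First, $\|\Phi_0\|^2\leq4L$.
Second, the condition number of $z\mapsto|\Phi_0z|$ is at most $5/2$; see~\cite[Section~4]{XXX}.
Third, by~\cite[Theorem~1.3]{CL}, for every $z$ and $w$, the best positive semidefinite $\ell_1$ fit $Z$ to the lifted data $|\Phi_0z|^2+w$ satisfies $\|Z-zz^*\|_F\leq C\|w\|_1/L$.
Then $\Phi:=\Phi_0/\|\Phi_0\|$ satisfies (i).

For (ii), squaring the data produces an error with $\ell_1$ norm at most $\|\eta\|_2(2\|z\|_2+\|\eta\|_2)$.
Let $\hat z\hat z^*$ be a best rank-one approximation to $Z$, and put $u:=\dist(\hat z,z)$.
The nuclear norm of $\hat z\hat z^*-zz^*$ equals $u\max_{|c|=1}\|z-c\hat z\|_2$, and so
\begin{equation*}
u\max\{\|z\|_2,u\}\leq\sqrt2\,\|\hat z\hat z^*-zz^*\|_F\leq C\|\eta\|_2(2\|z\|_2+\|\eta\|_2).
\end{equation*}
Thus either $u\leq\|\eta\|_2$ or $u\leq3C\|\eta\|_2$.
\end{proof}

Linear combinations of masks are masks, so $\Phi D$ is an ensemble of $L$ masks.
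When $G$ is finite, we invert its measurements with Algorithm~\ref{alg}.
The eigenvector step plays the role of angular synchronization in~\cite{ABFM,BCM}, and it resembles spectral methods for blind calibration~\cite{LLB}.
No pruning is needed.

\begin{algorithm}[h]
\caption{Reconstruction from flat masks}
\label{alg}
\SetAlgoLined
\KwIn{Noisy magnitudes $|\Phi Dx(g)|+\eta(g)$ for $g\in G$}
\KwOut{Estimate $\hat x$}
\For{$g\in G$}{
Compute an estimate $z(g)$ of $Dx(g)$ by Lemma~\ref{lemma.inner}(ii)\\
Let $P(g)$ be the orthogonal projection onto $z(g)^\perp$
}
Compute a unit minimizer $y$ of the quadratic form $q(y):=\int_G\|P(g)Dy(g)\|_2^2\,dg$\\
Output $\hat x:=(\|z\|/\|Dy\|)\,y$
\end{algorithm}

\begin{lemma}
\label{lemma.reduction}
If $D$ is $\frac1{100}$-flat, then $\Phi D$ has condition number at most $3$.
If in addition $G$ is finite, then Algorithm~\ref{alg} gives $\dist(\hat x,x)\leq C\|\eta\|$ for every $x$ and every $\eta$.
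\end{lemma}

\begin{proof}
Given two signals $x$ and $x'$, pick a plane $\Pi$ containing both.
Then we have $\dist(Dx(g),Dx'(g))^2\geq\lambda_\Pi(g)\dist(x,x')^2$.
By Lemmas~\ref{lemma.planes} and~\ref{lemma.inner}(i), the lower Lipschitz bound of $\Phi D$ is at least $\frac25\sqrt{0.88}>0.37$, while $\|\Phi D\|\leq1.01$.

For the second claim, put $\nu^2:=\int_G\dist(z(g),Dx(g))^2\,dg$.
Then $\nu\leq C\|\eta\|$ and $q(x)\leq\nu^2$.
Let $y=y_1$ and $y_2$ be orthonormal eigenvectors for the two smallest eigenvalues $\mu_1\leq\mu_2$ of $q$, and let $\Pi$ be their span.
For each $g$, some unit vector $y'\in\Pi$ has $Dy'(g)\perp z(g)$, and so
\begin{equation*}
\|P(g)Dy_1(g)\|_2^2+\|P(g)Dy_2(g)\|_2^2\geq\|Dy'(g)\|_2^2\geq\lambda_\Pi(g).
\end{equation*}
Integrating gives $\mu_1+\mu_2\geq0.88$, and hence $\mu_2\geq0.44$.
Write $x=\alpha y+h$ with $h\perp y$.
Then $0.44\|h\|^2\leq q(x)\leq\nu^2$, and
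\begin{equation*}
\big|\|z\|-|\alpha|\|Dy\|\big|\leq\big|\|z\|-\|Dx\|\big|+\|Dh\|\leq\nu+1.01\|h\|.
\end{equation*}
Since $\|Dy\|\geq0.99$, it follows that $\dist(\hat x,x)\leq5\nu$.
\end{proof}

\section{Few masks with flat output}

It remains to find a small flat ensemble.
Below, a standard complex Gaussian vector has independent circularly symmetric entries of variance $1$.

\begin{theorem}
\label{theorem.flat}
For every $\varepsilon\in(0,1)$, there is a constant $C_\varepsilon$ with the following property.
Suppose $K\geq C_\varepsilon r(G)$, and let the matrices $\sqrt{Kd_\rho}\,D_{k,\rho}$ have independent standard complex Gaussian entries.
Then with probability at least $1-\varepsilon$, the ensemble $D$ is bounded and $\varepsilon$-flat.
\end{theorem}

For a fixed unit signal $x$, each $\sqrt K\,Dx(g)$ is a standard Gaussian vector, so the difficulty is uniformity in $x$.
One could sort the Fourier coefficients of $x$ by size and take a union bound at each scale, but the errors would add up over an unbounded number of scales.
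Instead, we let an adversary choose $x$ after seeing $D$, and we reveal $x$ one scale at a time.
This biases the part of $D$ that acts on the current scale only slightly, and a small correction restores its Gaussian law.
The corrections at different scales are orthogonal in $L^2(G)$, so they do not accumulate, and the corrected outputs form a martingale.
The use of information to bound selection bias goes back to~\cite{RZ,AAV}, and step-by-step coupling goes back to Marton~\cite{Marton}.

To reveal a singular vector at a finite cost in information, we first have to blur it.
The next lemma does so while preserving orthogonality.

\begin{lemma}
\label{lemma.blur}
For every $\delta\in(0,1)$, there exists $\beta\geq1$ such that for every $d$, there is a random $d\times d$ unitary matrix $U$ with the following properties:
\begin{itemize}
\item[(i)] $\E\|(U-I)X\|_F^2\leq\delta^2\|X\|_F^2$ for every $X\in\C^{d\times d}$.
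\item[(ii)] If $W\in\C^{d\times j}$ has orthonormal columns, then $UW$ has density at most $e^{8\beta dj}$ with respect to the uniform distribution on such matrices.
\end{itemize}
\end{lemma}

\begin{proof}
Give $U$ the density $e^{-h(U)}/Z$ with respect to Haar measure, where
\begin{equation*}
h(U):=\tfrac12\beta d\|U-I\|_F^2=\beta d(d-\operatorname{Re}\Tr U).
\end{equation*}
Relative entropy is nonnegative, so $\E h(U)\leq-\log Z$.
By the usual covering bound, the operator norm ball of radius $\beta^{-1/2}$ about $I$ has Haar measure at least $(9\beta)^{-d^2}$, and $h\leq d^2/2$ on this ball.
Thus $\E\|U-I\|_F^2\leq d(1+2\log(9\beta))/\beta$, which is at most $\delta^2d$ for large $\beta$.
The law of $U$ is invariant under conjugation, so $\E(U-I)^*(U-I)$ is a scalar matrix, and (i) follows.

For (ii), the density $f(W')$ of $UW$ is the average of $e^{-h(RU_0)}/Z$ over the unitaries $U_0$ that fix $W$, where $R$ is any unitary with $RW=W'$.
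We may take $R$ to fix every vector orthogonal to the columns of $W$ and $W'$.
Then $R-I$ has rank at most $2j$, and so $|h(RU_0)-h(U_0)|\leq4\beta dj$.
Hence any two values of $f$ differ by a factor of at most $e^{8\beta dj}$, and $f$ has mean $1$.
\end{proof}

We will also use Talagrand's transportation inequality~\cite{Talagrand}: If $\gamma$ is the standard Gaussian measure on $\C^n$ and $Y$ has law $\mu$, then $Y$ can be coupled with $Y'\sim\gamma$ so that $\E\|Y-Y'\|_2^2\leq2\KL(\mu\,\|\,\gamma)$, where $\KL$ denotes relative entropy.

\begin{proof}[Proof of Theorem~\ref{theorem.flat}]
Fix $\delta\in(0,\frac18)$ and a finite set $\Lambda\subseteq\widehat G$, and write $r=r(G)$.
We work with signals whose Fourier coefficients are supported in $\Lambda$.
Put
\begin{equation*}
\psi(x):=\bigg(\int_G\big(\|Dx(g)\|_2-1\big)^2\,dg\bigg)^{1/2},
\qquad
\Delta:=\max_{\|x\|=1}\psi(x).
\end{equation*}
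Then $\E\Delta<\infty$, and $\psi$ is $(1+\Delta)$-Lipschitz.
Fix a finite $\delta$-net of the unit sphere, along with a singular value decomposition of each Fourier coefficient of each of its members.
Let $x=x(D)$ be the first member of the net that maximizes $\psi$.

\smallskip
\textit{Step 1: Rounding and blurring.}
Index the nonzero singular values of all the coefficients of $x$ by $\alpha$.
Then
\begin{equation*}
x(g)=\sum_\alpha\sigma_\alpha\sqrt{d_\alpha}\,v_\alpha^*\rho_\alpha(g)w_\alpha,
\qquad
\sum_\alpha\sigma_\alpha^2=1,
\end{equation*}
where $d_\alpha$ is the degree of $\rho_\alpha$.
The $w_\alpha$'s belonging to any one representation are orthonormal, as are the $v_\alpha$'s.
Put $\tau_n:=(1-\delta)^{2n}$ for $n\geq0$.
We say $\alpha$ has \textit{level} $n$ if $n$ is least such that $\tau_nd_\alpha\leq\sigma_\alpha^2$, and then we put $\tilde\sigma_\alpha:=\sqrt{\tau_nd_\alpha}\geq(1-\delta)\sigma_\alpha$.
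Only finitely many levels can occur.
Letting $s_n$ be the sum of $d_\alpha$ over level $n$, we have
\begin{equation}
\label{eq.time}
(1-\delta)^2\leq t:=\sum_n\tau_ns_n\leq1.
\end{equation}
Independently of each other and of $D$, draw $U_\rho$ and $U'_\rho$ as in Lemma~\ref{lemma.blur}.
Put $\tilde w_\alpha:=U_{\rho_\alpha}w_\alpha$ and $\tilde v_\alpha:=U'_{\rho_\alpha}v_\alpha$, and let $\tilde x$ be the signal with data $\tilde\sigma_\alpha,\tilde w_\alpha,\tilde v_\alpha$.
Lemma~\ref{lemma.blur}(i) gives $\E[\|\tilde x-x\|\mid D]\leq3\delta$.
Since $\Delta\leq\psi(x)+\delta(1+\Delta)$, we obtain
\begin{equation}
\label{eq.net}
\E\Delta\leq\E\psi(\tilde x)+4\delta(1+\E\Delta).
\end{equation}

Let $Q_n$ be the list of triples $(\rho_\alpha,\tilde w_\alpha,\tilde v_\alpha)$ of level $n$.
Let $Y_n\in\C^{Ks_n}$ have blocks $\sqrt{Kd_\alpha}\,D_{k,\rho_\alpha}\tilde w_\alpha$, indexed by $k\leq K$ and by the $\alpha$ of level $n$.
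For each $g$, the list $Q_n$ determines a linear map $S_n(g)\colon\C^{Ks_n}\to\C^K$ by
\begin{equation*}
(S_n(g)Y)_k:=\sum_{\alpha\text{ of level }n}\sqrt{\tau_nd_\alpha}\,\tilde v_\alpha^*\rho_\alpha(g)Y_{k,\alpha},
\end{equation*}
and we have
\begin{equation}
\label{eq.output}
\sqrt K\,D\tilde x(g)=\sum_nS_n(g)Y_n,
\qquad
S_n(g)S_n(g)^*=\tau_ns_nI.
\end{equation}
Moreover, the Schur orthogonality relations give, for any vectors $Z_n\in\C^{Ks_n}$,
\begin{equation}
\label{eq.schur}
\int_G\Big\|\sum_nS_n(g)Z_n\Big\|_2^2\,dg=\sum_n\tau_n\|Z_n\|_2^2.
\end{equation}

\smallskip
\textit{Step 2: The information in the first levels.}
Let $\mathcal{H}_n:=(Q_0,Y_0,\ldots,Q_{n-1},Y_{n-1},Q_n)$, and let $I_n$ be the expected relative entropy of the conditional law of $Y_n$ given $\mathcal{H}_n$ with respect to the standard Gaussian measure on $\C^{Ks_n}$.
With $B:=r+1+16\beta$, we claim that
\begin{equation}
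\label{eq.information}
\sum_{m\leq n}I_m\leq\sum_{m\leq n}(1+B\,\E s_m)\qquad\forall n\geq0.
\end{equation}

To see this, we define a reference law $\pi$ for $(Q_0,\ldots,Q_n)$.
Give each sequence of $n+1$ lists of representations the weight $2^{-(n+1)}\prod_\alpha e^{-(r+1)d_\alpha}$, where the product runs over all entries.
These weights sum to at most $1$, because
\begin{equation*}
\sum_{\rho}e^{-(r+1)d_\rho}\leq\sum_{d\geq1}R_d(G)e^{-(r+1)d}\leq\sum_{d\geq1}e^{-2d}<\frac12.
\end{equation*}
Discard the sequences in which some $\rho$ appears more than $d_\rho$ times, and normalize; this only increases the remaining weights.
Given the sequence, draw the $\tilde w$'s and the $\tilde v$'s of each representation as independent uniform orthonormal systems.
By Lemma~\ref{lemma.blur}(ii), the true conditional law of $(Q_0,\ldots,Q_n)$ given $D$ has density at most $2^{n+1}e^{B(s_0+\cdots+s_n)}$ with respect to $\pi$.
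Hence the right-hand side of~\eqref{eq.information} bounds the relative entropy of the law of $(D,Q_0,\ldots,Q_n)$ with respect to $\operatorname{law}(D)\otimes\pi$.

Relative entropy can only decrease when both measures are pushed forward to $(\mathcal{H}_n,Y_n)$.
Under the product measure, the vectors $Y_0,\ldots,Y_n$ are independent standard Gaussians given the lists, since the $\tilde w$'s of each representation are orthonormal.
In particular, $Y_m$ is then a standard Gaussian given $\mathcal{H}_m$.
The chain rule therefore expresses the relative entropy of the pushforwards as $I_0+\cdots+I_n$ plus nonnegative terms coming from the lists.
This proves~\eqref{eq.information}.

Now multiply~\eqref{eq.information} by $\tau_n-\tau_{n+1}$, sum over $n$, and apply~\eqref{eq.time}:
\begin{equation}
\label{eq.abel}
\sum_n\tau_nI_n\leq\sum_n\tau_n+B\,\E t\leq\frac1\delta+B.
\end{equation}

\smallskip
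\textit{Step 3: Restoring the Gaussian law.}
Let $u_0,u_1,\ldots$ be uniform random variables that are independent of each other and of everything so far.
Apply Talagrand's inequality conditionally on $\mathcal{H}_n$, choosing the couplings measurably~\cite[Corollary~5.22]{Villani}.
This produces a function $Y'_n$ of $(\mathcal{H}_n,Y_n,u_n)$ that is a standard Gaussian given $\mathcal{H}_n$ and satisfies $\E\|Y_n-Y'_n\|_2^2\leq2I_n$.
It remains a standard Gaussian given $(\mathcal{H}_n,u_0,\ldots,u_{n-1})$, and these variables determine $Y'_0,\ldots,Y'_{n-1}$.
Put $f(g):=\sum_nS_n(g)Y'_n$.
Then \eqref{eq.output}, \eqref{eq.schur} and~\eqref{eq.abel} give
\begin{equation}
\label{eq.close}
\E\big\|\sqrt K\,D\tilde x-f\big\|^2\leq2\Big(\frac1\delta+B\Big).
\end{equation}

Fix $g\in G$ and $\xi\in\C^K$.
By the second identity in~\eqref{eq.output}, the sequence
\begin{equation*}
\exp\bigg(\sum_{m\leq n}\Big(i\operatorname{Re}\langle\xi,S_m(g)Y'_m\rangle+\tfrac14\|\xi\|_2^2\tau_ms_m\Big)\bigg)
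\end{equation*}
is a bounded martingale with mean $1$.
Let $\zeta$ be an independent standard Gaussian vector in $\C^K$.
Then the characteristic function of $\Xi(g):=f(g)+\sqrt{1-t}\,\zeta$ at $\xi$ is
\begin{equation*}
\E\exp\Big(i\operatorname{Re}\langle\xi,f(g)\rangle-\tfrac14\|\xi\|_2^2(1-t)\Big)=e^{-\|\xi\|_2^2/4}.
\end{equation*}
In other words, $\Xi(g)$ is exactly a standard Gaussian vector for every $g$, and so
\begin{equation*}
\E\Big(\frac{\|\Xi(g)\|_2}{\sqrt K}-1\Big)^2\leq\E\Big(\frac{\|\Xi(g)\|_2^2}{K}-1\Big)^2=\frac1K.
\end{equation*}
We combine this with \eqref{eq.net}, \eqref{eq.close} and $1-t\leq2\delta$ by the triangle inequality:
\begin{equation*}
(1-4\delta)\,\E\Delta\leq4\delta+\sqrt{2\delta}+\frac{1+\sqrt{2(B+1/\delta)}}{\sqrt K}.
\end{equation*}
Choosing first $\delta$ and then $C_\varepsilon$ gives $\E\Delta\leq\varepsilon^2$, regardless of $\Lambda$.
By monotone convergence and Markov's inequality, with probability at least $1-\varepsilon$, we have $\Delta\leq\varepsilon$ for every finite $\Lambda$.
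In this event, $D$ has norm at most $1+\varepsilon$ on a dense subspace, and flatness extends to $L^2(G)$ by continuity.
\end{proof}

Theorem~\ref{theorem.flat} and Lemma~\ref{lemma.reduction} together give the upper bound in~\eqref{eq.main}:

\begin{theorem}
\label{theorem.upper}
If $r(G)<\infty$, then some ensemble of at most $Cr(G)$ masks has condition number at most $3$.
When $G$ is finite, Algorithm~\ref{alg} recovers every signal from the measurements $\mathcal{A}(x)+\eta$ of this ensemble with error at most $C\|\eta\|$.
\end{theorem}

The lower bound is a volume comparison like the one used for spectral gaps in~\cite{BCM}, except that it applies to arbitrary masks and does not depend on the reconstruction method.
For $\Z_M$, the test signals below include the coordinate signals used in~\cite{GKK}.

\begin{theorem}
\label{theorem.lower}
If $K$ masks have condition number $\kappa<\infty$, then every open subgroup $H$ satisfies
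\begin{equation*}
|H^\ab|\leq(1+\sqrt2\,\kappa)^{K[G:H]}.
\end{equation*}
In particular, $\KK(G)\geq a(G)/3$.
\end{theorem}

\begin{proof}
Normalize so that $\|D\|=1$, and put $m=[G:H]$.
For each character $\chi$ of $H$, let $x_\chi$ equal $\sqrt m\,\chi$ on $H$ and vanish elsewhere.
These signals are orthonormal, and $x_\chi(hg)=\chi(h)x_\chi(g)$ for all $h\in H$ and $g\in G$.
Masks preserve this identity, so each $|D_kx_\chi|$ is constant on every coset $Hg$.
The points $\mathcal{A}(x_\chi)$ therefore lie in the unit ball of a real space of dimension $Km$, and they are $\sqrt2/\kappa$-separated.
Comparing volumes gives the first claim.
For $\kappa\leq3$, we deduce that $a(G)\leq1+K\log(1+3\sqrt2)\leq3K$.
\end{proof}

\section{Matching the bounds for solvable groups}

In this section, all groups are finite and solvable, and we show that $r(G)\leq Ca(G)$.
Representation growth has been compared with abelianization growth before, for monomial groups in~\cite{MW} and for general finite groups by Sabatini~\cite{Sabatini} and Jezernik~\cite{Jezernik}.
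The general bounds involve the number of generators of $G$, and we need a bound that does not.
We write $A=a(G)$, and we will repeatedly use that a subgroup $H$ of index $m$ satisfies
\begin{equation}
\label{eq.subgroup}
|H^\ab|\leq e^{mA},\qquad a(H)\leq mA.
\end{equation}

Every irreducible representation is induced from a primitive representation of a subgroup, so we will count subgroups and then primitive representations.
Both counts rest on classical structure theory going back to Suprunenko (see~\cite{ManzWolf}), and we include a proof of the part we need.
An irreducible module is \textit{quasiprimitive} if its restriction to each normal subgroup is a sum of isomorphic irreducibles.
Put $b(k):=k^{2+4\log_2k}$.

\begin{lemma}
\label{lemma.structure}
Let $V$ be a faithful quasiprimitive module for $Q$ over $\C$ or $\F_p$.
Let $U$ be a maximal abelian normal subgroup of $Q$, and let $Q_0$ be its centralizer.
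Then $U$ spans a field $F\subseteq\End(V)$.
Setting $k=\dim_FV$, there is a normal subgroup $B$ of $Q$ with $U\leq B\leq Q_0$ such that
\begin{itemize}
\item[(i)] $W:=B/U$ is a direct sum of irreducible $Q$-modules, on each of which the commutator pairing into $U$ is nondegenerate, and
\item[(ii)] $|W|\leq k^2$, and $Q_0/B$ acts faithfully on $W$.
\end{itemize}
In particular, $[Q_0:U]\leq|W|\,|\operatorname{Aut}W|\leq b(k)$.
\end{lemma}

\begin{proof}
Since $U$ is abelian and acts homogeneously, it spans a field, and so it is cyclic.
Choose $B$ maximal among the normal subgroups of $Q$ between $U$ and $Q_0$ for which $B/U$ is abelian.
For any submodule $W_1\subseteq W$, the preimage of $W_1\cap W_1^\perp$ is abelian and normal, and hence equals $U$.
Thus the pairing is nondegenerate on $W_1$ and $W=W_1\oplus W_1^\perp$, which gives (i).
Representatives of the cosets in $W$ are eigenvectors for conjugation by $B$ on $\End_F(V)$, with distinct characters.
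They are therefore linearly independent, and $|W|\leq k^2$.

The centralizer $Z$ of $B$ in $Q$ meets $B$ in $U$.
If $Z\neq U$, then the last nontrivial term of the derived series of $Z/U$ could be used to enlarge $B$, so $Z=U$.
An element of $Q_0$ that acts trivially on $W$ acts on $B$ through an element of $\Hom(W,U)$.
The pairing identifies $\Hom(W,U)$ with $W$, so this action is inner, and the element lies in $BZ=B$.
\end{proof}

We apply this first to modules over finite fields.
As usual, $Z^1(G,V)$ denotes the group of maps $c\colon G\to V$ with $c(gh)=c(g)+gc(h)$.

\begin{lemma}
\label{lemma.modules}
Let $V$ be an irreducible $\F_pG$-module with $n$ elements.
\begin{itemize}
\item[(i)] Some subgroup of index at most $\min\{n-1,C\sqrt n\}$ preserves a line in $V\otimes\overline{\F}_p$.
\item[(ii)] We have $|Z^1(G,V)|\leq ne^{nA}$.
\item[(iii)] If $V$ is self-dual, then $|Z^1(G,V)|\leq ne^{C\sqrt nA}$.
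\end{itemize}
\end{lemma}

\begin{proof}
Let $N$ be the kernel of the action, and put $Q=G/N$.
If $Q\neq1$, then a minimal normal subgroup of $Q$ has prime power order and fixes no nonzero vector, so its order is prime to $p$.
In any case $H^1(Q,V)=0$, and so at most $n$ cocycles vanish on $N$.

This gives two bounds on cocycles.
First, suppose a nonzero $\lambda\in V^*$ has stabilizer $H$ of index $m$.
For each cocycle $c$, the map $\lambda\circ c$ is a homomorphism on $H$.
If this homomorphism vanishes, then $c(N)$ is a proper submodule of $V$, and hence zero.
Thus
\begin{equation}
\label{eq.cocycle1}
|Z^1(G,V)|\leq ne^{mA}.
\end{equation}
Since nonzero orbits in $V$ and $V^*$ have size at most $n-1$, this proves (ii), and a vector stabilizer gives the first bound in (i).
Second, let $E$ be the field $\End_G(V)$, and put $t=\dim_E\Hom_G(N,V)$.
A basis of this space maps $N$ onto $V^t$, so $n^t\leq|N^\ab|\leq e^{|Q|A}$.
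Restricting cocycles to $N$ then gives
\begin{equation}
\label{eq.cocycle2}
|Z^1(G,V)|\leq n|E|^t\leq n\exp\big(|Q|A/\dim_EV\big).
\end{equation}

If $V$ is not quasiprimitive, then by Clifford's theorem, it is a direct sum of $\ell\geq2$ subspaces that $G$ permutes transitively.
Both $V$ and $V^*$ then have a nonzero orbit of size at most $\ell(n^{1/\ell}-1)\leq2\sqrt n$.
This gives (i), and (iii) follows from~\eqref{eq.cocycle1}.

Otherwise, apply Lemma~\ref{lemma.structure}, and put $q=|F|$, so that $n=q^k$.
The group $Q/Q_0$ embeds in the Galois group of $F$, so its order $j$ is at most $\log_2q$.
The abelian subgroup $U$ preserves a line in $V\otimes\overline{\F}_p$, and its index is at most $b(k)\log_2q\leq Cq^{k/2}$.
This gives (i).

Next, $\dim_EV$ is the dimension of an irreducible constituent of $V\otimes\overline{\F}_p$.
Each character of $U$ in this constituent is faithful, so it has $j$ conjugates under $Q$.
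Thus $\dim_EV\geq j$, and $|Q|/\dim_EV\leq b(k)|U|$.
By~\eqref{eq.cocycle2}, it remains to show that $b(k)|U|\leq C\sqrt n$ when $V$ is self-dual.
For $k\geq2$, this follows from $|U|<q$.
For $k=1$, self-duality forces a generator $\zeta$ of $U$ to be Galois conjugate to $\zeta^{-1}$.
Since $F=\F_p(\zeta)$, the automorphism in question has order at most $2$.
Hence $\zeta^2=1$ or $\zeta^{\sqrt q+1}=1$, and $|U|\leq\sqrt n+1$.
\end{proof}

\begin{lemma}
\label{lemma.counting}
For each $n$, the group $G$ has at most $e^{CnA}$ subgroups of index at most $n$, and at most $e^{C\sqrt nA}$ irreducible modules with $n$ elements.
\end{lemma}

\begin{proof}
Let $s(n)$ count the subgroups of index at most $n$, and let $m=m(n)$ be the integer part of the bound in Lemma~\ref{lemma.modules}(i).
An irreducible module $V$ with $n$ elements is determined by any one constituent of $V\otimes\overline{\F}_p$.
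By that lemma, one such constituent is a composition factor of a module induced from a one-dimensional character of a subgroup of index at most $m$.
The number of modules $V$ is therefore at most
\begin{equation}
\label{eq.modules}
s(m)\,e^{mA}\,m,
\end{equation}
and so the second claim follows from the first.

Let $c_n\in[0,\infty]$ be least such that every solvable group $\Gamma$ has at most $e^{c_n\ell a(\Gamma)}$ maximal subgroups of index $\ell$ for each $\ell\leq n$; thus $c_1=0$.
A subgroup of index at most $n$ is the last term of a chain of maximal inclusions starting from $G$.
There are at most $2^n$ choices for the indices $n_1<n_2<\cdots$ of the terms in $G$, and $\sum_in_i\leq2n$.
By~\eqref{eq.subgroup}, there are at most $e^{c_nn_iA}$ choices for the $i$th term given its predecessor.
Hence
\begin{equation}
\label{eq.chains}
s(n)\leq e^{(2c_n+1)nA}.
\end{equation}
A solvable primitive permutation group is affine.
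As such, every maximal subgroup of index $n$ is the zero set of some $c\in Z^1(G,V)$, where $V$ is irreducible with $n$ elements.
Combining \eqref{eq.modules}, \eqref{eq.chains} and Lemma~\ref{lemma.modules}(ii), all of which hold for every solvable group, gives
\begin{equation*}
c_n\leq\max\Big\{c_{n-1},\ \frac{2m(n)}{n}c_{n-1}+5\Big\}.
\end{equation*}
Thus every $c_n$ is finite, and since $m(n)\leq n/4$ for large $n$, the sequence is bounded.
\end{proof}

\begin{lemma}
\label{lemma.primitive}
The group $G$ has at most $e^{CkA}$ primitive irreducible complex representations of degree $k$.
\end{lemma}

\begin{proof}
We may assume $k\geq2$.
A primitive representation $\sigma$ is quasiprimitive, so Lemma~\ref{lemma.structure} applies to $Q=\sigma(G)$, with $U$ the scalars in $Q$ and $Q_0=Q$.
The commutator pairing is then $G$-invariant, and so $W=V_1\oplus\cdots\oplus V_t$ with each $V_i$ irreducible and self-dual.
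The orders $n_i=|V_i|\geq2$ have product at most $k^2$, which implies
\begin{equation}
\label{eq.roots}
t\leq2\log_2k,\qquad\sum_{i}\sqrt{n_i}\leq t\,2^{-(t-1)/2}k\leq2k.
\end{equation}
Put $N_1=\sigma^{-1}(B)$ and $N_0=\sigma^{-1}(U)$.
Both have index at most $b(k)$, and $N_1$ is the kernel of the action on $W$.

We record a crude estimate.
A solvable group $P$ of order at most $2^l$ has a polycyclic presentation with at most $l^2$ relations.
Hence $|H^2(P,W')|\leq|W'|^{l^2}$ for every finite module $W'$, and $|H^2(P,\C^\times)|\leq|H^2(P,\Z_{|P|})|\leq|P|^{l^2}$.
When $|P|\leq b(k)$ and $|W'|\leq k^2$, both bounds are $\exp(\mathcal{O}(\log^6k))\leq e^{Ck}$.

We now specify $\sigma$ in three stages.
First, by Lemma~\ref{lemma.counting} and~\eqref{eq.roots}, there are at most $e^{CkA}$ choices for the module $W$, and this determines $N_1$.
Second, $N_0$ is the kernel of an element of $\Hom_G(N_1,W)$.
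The inflation--restriction sequence, Lemma~\ref{lemma.modules}(iii) and~\eqref{eq.roots} give
\begin{equation*}
|\Hom_G(N_1,W)|\leq|H^2(G/N_1,W)|\prod_i|Z^1(G,V_i)|\leq e^{CkA}.
\end{equation*}
Third, $\sigma$ induces an irreducible projective representation of $P=G/N_0$, and there are at most $|P|\,|H^2(P,\C^\times)|\leq e^{Ck}$ of these up to projective equivalence.
This determines $\sigma$ up to tensoring with one of the at most $e^A$ characters of $G$.
\end{proof}

\begin{theorem}
\label{theorem.solvable}
Every finite solvable group satisfies $r(G)\leq Ca(G)$.
Consequently,
\begin{equation*}
\KK(G)=\Theta\bigg(1+\max_{H\leq G}\frac{\log|H^\ab|}{[G:H]}\bigg),
\end{equation*}
with absolute implied constants.
\end{theorem}

\begin{proof}
An irreducible representation of degree at most $d$ is induced from a primitive one of degree $k$ on a subgroup $H$ of index $m$, where $km\leq d$.
By Lemma~\ref{lemma.counting}, there are at most $de^{CdA}$ pairs $(H,k)$.
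By Lemma~\ref{lemma.primitive} and~\eqref{eq.subgroup}, each pair contributes at most $e^{CkmA}\leq e^{CdA}$ representations.
The last claim follows from Theorems~\ref{theorem.upper} and~\ref{theorem.lower}.
\end{proof}

\section{Examples}

We now evaluate our bounds on some familiar groups.

\begin{corollary}
\label{corollary.examples}
The following hold, with absolute implied constants:
\begin{itemize}
\item[(i)] $\KK(G)=\Theta(\log|G|)$ for finite abelian groups and dihedral groups.
\item[(ii)] $\KK(G)=\Theta(\log\log|G|)$ for the lamplighter groups $G=\Z_2\wr\Z_m$ with $m\geq2$.
\item[(iii)] $\KK(G)=\Theta(1)$ for nonabelian finite simple groups and symmetric groups.
\item[(iv)] $\KK(G)=\Theta(1)$ for $G=\mathrm{PSL}_2(p)^{2^p}$ with $p\geq5$ prime, although these groups need an unbounded number of generators.
\item[(v)] A compact connected Lie group has $\KK(G)<\infty$ if and only if it is semisimple.
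\end{itemize}
\end{corollary}

\begin{proof}
For (i), there is an abelian subgroup of index at most $2$, and $r(G)\leq1+\log|G|$ for every finite group.
For (ii), we have $|G^\ab|\geq m$.
An irreducible representation of degree at most $d$ lies over a character of $\Z_2^m$ of period at most $d$, and so $R_d(G)\leq2^{d+1}m$.

For (iii), Liebeck and Shalev~\cite{LS} proved that for each $s>1$, the sum $\sum_\rho d_\rho^{-s}$ tends to $1$ as $|G|\to\infty$ over nonabelian finite simple groups.
Hence $R_d(G)\leq Cd^2$ for all such groups, and also $R_d(S_n)\leq2R_d(A_n)$.

For (iv), the nontrivial irreducible representations of $\mathrm{PSL}_2(p)$ have degree at least $(p-1)/2$.
Thus $R_d(G)\leq(2^pp^3)^j$, where $j$ is the largest integer with $((p-1)/2)^j\leq d$, and so $r(G)\leq C$.
If $G$ has $k$ generators, then its $2^p$ coordinate projections are determined by their values on these generators, and so $2^p\leq p^{3k}$.

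For (v), a semisimple group of rank $\ell$ has $R_d(G)\leq d^\ell$, since each coordinate of a highest weight is less than the degree.
Any other compact connected Lie group has infinitely many one-dimensional characters.
\end{proof}

In (iv), Cayley graphs of bounded degree are eventually disconnected, so stability cannot be explained by their expansion.
Part (v) says, for instance, that finitely many masks give Lipschitz-stable phase retrieval on all of $L^2(\mathrm{SO}(3))$.
This is consistent with the instability of infinite-dimensional frames~\cite{AG,CCD}, since our masks are not convolutions with square-integrable kernels.
Rather, the range of $\Phi D$ is a translation-invariant example of the stable subspaces introduced in~\cite{CDFF}.

Finally, we show that Theorem~\ref{theorem.solvable} fails without solvability, because there is a second obstruction that abelianizations do not detect.

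\begin{theorem}
\label{theorem.powers}
Fix a nonabelian finite simple group $S$.
Then as $N\to\infty$, the invariant $a(S^N)$ stays bounded, whereas $\KK(S^N)=\Theta(\log N)$.
\end{theorem}

\begin{proof}
Given $H\leq S^N$, let $H_i$ be the projection to coordinate $i$ of those elements of $H$ that are trivial in all earlier coordinates.
Then $[S^N:H]=\prod_i[S:H_i]$ and $|H^\ab|\leq\prod_i|H_i^\ab|$.
Since $S$ is perfect, $|H^\ab|\leq[S^N:H]^{\log_2|S|}$, which proves the first claim.
Also, $R_d(S^N)\leq(N|S|)^{\log_2d}$, so Theorem~\ref{theorem.upper} gives $\KK(S^N)=\mathcal{O}(\log N)$.

For the lower bound, fix a nontrivial irreducible representation $\rho$ of $S$ of degree $d$ and a unit vector $v$.
For independent uniform $s,s'\in S$, the norm of $(\rho(s)+\rho(s'))^*v/\sqrt2$ is nonconstant with second moment $1$, so its mean $\theta$ is less than $1$.
Put $\epsilon=\frac1{10}$, and fix $\ell$ such that $\theta^\ell\leq\epsilon$ and $2^{-\ell}\leq\epsilon^2$.
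Take $\ell$ disjoint blocks of $\lfloor N/\ell\rfloor$ coordinates.
Each transversal $J=(j_1,\ldots,j_\ell)$ gives a different irreducible representation $\rho_J(g):=\bigotimes_i\rho(g_{j_i})$.

Let $D$ be an ensemble of $K$ masks with $\|D\|=1$, and put $w=v^{\otimes\ell}$.
Color $J$ by a point nearest to $(D_{k,\rho_J}w)_{k=1}^K$ in an $\epsilon$-net of the unit ball.
This uses at most $(3/\epsilon)^{2Kd^\ell}$ colors.
Erd\H{o}s~\cite{Erdos} proved that for large $N$, every $\ell$-uniform hypergraph with $N$ vertices and at least $N^{\ell-2^{1-\ell}}$ edges contains a complete $\ell$-partite hypergraph with parts of size $2$.
Thus, if $N$ is large and $K\leq c\log N$ for a small $c=c(S)>0$, then there are pairs $\{j_i,j_i'\}$, one in each block, whose $2^\ell$ transversals share a color $(b_k)_{k=1}^K$.
Summing over these transversals, define the unit signal
\begin{equation*}
x(g):=(d/2)^{\ell/2}\sum_Jw^*\rho_J(g)w.
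\end{equation*}
Then $\|Dx-f\|\leq\epsilon$, where
\begin{equation*}
f_k(g):=d^{\ell/2}\xi(g)^*b_k,
\qquad
\xi(g):=\bigotimes_{i=1}^\ell\frac{(\rho(g_{j_i})+\rho(g_{j_i'}))^*v}{\sqrt2}.
\end{equation*}
Multiply both $g_{j_i}$ and $g_{j_i'}$ on the right by an independent uniform $s_i\in S$, for each $i$.
By Schur orthogonality, the resulting average of $\|f\|_2^2$ is at most $\|\xi(g)\|_2^2$.
Hence $\int\|f\|_2\leq\theta^\ell$, and so $\int\|Dx\|_2\leq2\epsilon$.

Now let $y=x(h\,\cdot)$ for a uniformly random $h$.
Then $\E\int\|Dx\|_2\|Dy\|_2\leq4\epsilon^2$ and $\E|\langle x,y\rangle|^2=(2d)^{-\ell}\leq\epsilon^2$.
Choose $h$ for which both quantities are at most $5\epsilon^2$.
Since $(|\alpha+\alpha'|-|\alpha-\alpha'|)^2\leq4|\alpha||\alpha'|$ for all $\alpha,\alpha'\in\C$, we get
\begin{equation*}
\|\mathcal{A}(x+y)-\mathcal{A}(x-y)\|^2\leq20\epsilon^2=\tfrac15,
\qquad
\dist(x+y,x-y)^2\geq4-4|\langle x,y\rangle|\geq3.
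\end{equation*}
The condition number is therefore at least $\sqrt{15}>3$.
\end{proof}

\section{Discussion}

We asked how many masks stable phase retrieval requires over a given group, and we found the answer up to absolute constants for finite solvable groups, finite simple groups and symmetric groups.
Two lessons emerge:
\begin{itemize}
\item[(i)] Translation invariance alone costs at most a constant number of masks on many groups. The logarithm for $\Z_M$ comes from its abundance of representations of small degree.
\item[(ii)] Polarization does not need a connected graph on the group. Once the masks are flat, interference at each single point is enough to synchronize the phases.
\end{itemize}
For general finite groups, Theorem~\ref{theorem.powers} shows that the lower bound in~\eqref{eq.main} is not always sharp, and we do not know whether the upper bound is.
Large powers of large alternating groups are a natural test case.
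Our masks are random and our constants are large, so it would be useful to have an explicit construction, even for $\mathrm{PSL}_2(p)$.
Finally, Theorem~\ref{theorem.lower} shows that $K$ masks on $\Z_M$ have condition number at least $(M^{1/K}-1)/\sqrt2$.
We have not determined whether $M^{\mathcal{O}(1/K)}$ can be attained when $K$ is much smaller than $\log M$.

\end{document}
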